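\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\MSE}{MSE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
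\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bDel}{\mathbf{\Delta}}
\newcommand{\bGam}{\mathbf{\Gamma}}
\newcommand{\bLam}{\mathbf{\Lambda}}
\newcommand{\Sb}{\bar{\mathbf{\Sigma}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{\textbf{Tracking Sampling Sets on Time-Varying Graphs:\\ Stable Reconstruction with Few Node Changes per Edge Update}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the sampling of bandlimited signals on a graph that changes over time. The goal is to keep a small and stable sampling set while switching as few nodes on or off as possible. We propose a randomized online algorithm that runs in expected polynomial time, and we analyze it for arbitrary sequences of weighted graphs that do not depend on its random choices. Fix a cutoff frequency $\omega$, a guard band $\delta\in(0,1]$ and a slack $\epsilon\in(0,1]$. At all times the maintained set determines every $\omega$-bandlimited signal. In expectation, its size is at most $1+2\epsilon$ times the number of graph frequencies up to $(1+\delta)\omega$, its mean-square error per node is at most $1/\epsilon$ times the noise variance, and only $O(\epsilon^{-1/2}\log(2/\delta))$ nodes change per edge update. The last bound does not depend on the number of nodes, the bandwidth, the edge weights or any spectral gap. For fixed $\epsilon\le 1/12$ its dependence on $\delta$ is optimal, even among offline algorithms, and without a guard band one edge update can force a sixth of all nodes to change. We also treat arbitrarily moving signal subspaces, and the Bayesian scenario with non-stationary signals and node-dependent noise. All upper bounds rest on an explicit random walk that carries one slightly oversampled determinantal point process exactly onto another, at a cost proportional to the nuclear-norm distance between their kernels.
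\\\\
\textbf{Keywords:} graph signal processing, sampling, time-varying graphs, determinantal point processes, online algorithms
\end{abstract}

\section{Introduction}\label{sec:intro}
A signal on a network of $N$ nodes that is a combination of $k$ graph frequencies can be recovered from $k$ well-chosen nodes. Choosing these nodes quickly, and so that the reconstruction tolerates noise, is a basic task of graph signal processing (GSP). Hashemi, Shafipour, Vikalo and Mateos \cite{hashemi} proposed accelerated greedy methods for this task. One of their applications is a swarm of UAVs in which only the sampled vehicles turn on their GPS receivers. They note that the graph of a swarm varies with time. They study a single time step and suggest running the sampler again at each step.

Running a sampler again may replace the whole sampling set, even if only one link has changed. This matters whenever waking, moving or calibrating a sensor has a cost. On the other hand, the old set cannot simply be kept, because one link can affect every eigenvector. We therefore ask how many nodes must change when the graph changes, if the set is to remain stable and its size is to remain close to the bandwidth.

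\subsection{Related work}
For a fixed graph, uniqueness and stability of sampling sets are studied in \cite{pesenson,chen,anis}, and greedy minimization of the mean-square error (MSE) in \cite{chamon,hashemi}. Independent sampling with leverage scores needs $O(k\log k)$ nodes \cite{puy}. Volume sampling and determinantal point processes (DPPs) remove the logarithm \cite{avron,tremblay,nikolov}. The distribution we maintain is the regularized DPP of Derezi\'nski, Liang and Mahoney \cite{dlm}, and our error bounds at a fixed time are versions of theirs.

Several recent works let the sensors or the graph vary. Sensor relocation and scheduling are considered in \cite{nomura,ikura}, low-rank models of slowly varying graphs in \cite{bagheri}, and the stability of D-optimal placements under perturbations of the spectral projector in \cite{yin}. We are not aware of an earlier bound on the number of node changes per edge update that is independent of $N$, of $k$ and of spectral gaps.

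Two known techniques give partial answers when the signal subspace moves, as summarized in Table~\ref{tab:compare}. The first is to repeat independent leverage score sampling with the same random numbers, in the spirit of dynamic sparsification \cite{abraham}. This loses a factor $\log k$ in both the size of the set and the number of changes. The second is to couple successive DPPs. The stochastic domination theorems of Lyons \cite{lyons} and of Borcea, Br\"and\'en and Liggett \cite{bbl} imply that good couplings exist; see Remark~2 and \cite{lyonsthom}. These couplings are solutions of flow problems on exponentially many sets, and we know of no polynomial-time way to sample them.

\begin{table}[t]\centering\footnotesize
\caption{Tracking a $k$-dimensional signal subspace whose projector moves by $\ell$ in nuclear norm in one step.}\label{tab:compare}
\begin{tabular}{@{}llll@{}}\toprule
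Method & Expected size & Expected changes & Polynomial time\\\midrule
Resampling at every step \cite{hashemi,tremblay} & $k$ & up to $2k$ & yes\\
Leverage scores \cite{puy}, shared randomness & $O(k\log k)$ & $O(\ell\log k)$ & yes\\
Couplings derived from \cite{lyons,bbl} & $k$ & $\le\ell$ & not known\\
This paper (Theorem~\ref{thm:subspace}) & $\le(1+2\epsilon)k$ & $\le 4\ell/\sqrt\epsilon$ & yes\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
In all upper bounds the input sequence is independent of the random choices of the algorithm. Sizes, errors and numbers of changes are bounded in expectation.

Our main tool is an explicit and efficient transport between DPPs (Theorem~\ref{thm:transport}). We add to a DPP an independent sample in which each node appears with at least $\epsilon$ times its DPP probability. We show that this union can be converted exactly into the corresponding union for any other kernel. The conversion flips at most $\sqrt{1+1/\epsilon}$ nodes per unit of nuclear-norm distance between the kernels, plus the $\ell_1$ change of the added probabilities.

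We first apply it in the non-Bayesian scenario. An arbitrarily moving subspace can be tracked with $(1+2\epsilon)k$ nodes and a number of changes proportional to its movement (Theorem~\ref{thm:subspace}). For fixed $\epsilon$ and $N\ge 4(1+2\epsilon)k$ this is optimal up to a constant, and deterministic rules with $m\le N/4$ nodes are worse by a factor of order $\sqrt{N/m}$ (Proposition~\ref{prop:lower}).

Our main result concerns arbitrary edge updates (Theorem~\ref{thm:edge}). If the size of the set is measured against the number of frequencies up to $(1+\delta)\omega$, then $O(\epsilon^{-1/2}\log(2/\delta))$ changes per update suffice for stable sampling of the band $[0,\omega]$. We prove a matching lower bound $\Omega(\log(1/\delta))$ for every method with oversampling ratio at most $7/6$ and bounded noise amplification (Theorem~\ref{thm:lower}). In this regime the cost of an edge update is thus of order $\log(1/\delta)$.

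Finally, we consider the Bayesian scenario of \cite{hashemi}, with a general covariance and unequal noise levels (Theorem~\ref{thm:bayes}). If the power spectrum is rational of degree $p$, the error of any fixed fractional design can be matched with $O(p/\sqrt\epsilon)$ changes per edge update, using additional nodes numbering at most $1+\epsilon$ times the effective dimension (Corollary~\ref{cor:rational}).

\subsection{Organization}
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:update} presents the update algorithm. Sections~\ref{sec:bl} and~\ref{sec:bayes} apply it to bandlimited signals and to the Bayesian scenario. Section~\ref{sec:examples} gives the lower bounds and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
The node set is $[N]=\{1,\dots,N\}$, and $\e_j$ is the $j$th coordinate vector. The $j$th row of $\U$, written as a column, is $\bu_j$, and $\U_\cS$ consists of the rows indexed by $\cS$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values. The adjugate $\adj\M$ equals $\det(\M)\M^{-1}$ when $\M$ is invertible. We let $a_+=\max\{a,0\}$, and $\sd$ denotes symmetric difference. For symmetric $\bDel$ we often use $\sum_j|\bDel_{jj}|\le\|\bDel\|_*$.

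\subsection{Signals on time-varying graphs}
Let $\mathcal G_0,\mathcal G_1,\dots$ be undirected graphs on $[N]$ with nonnegative edge weights and Laplacians $\bL_t$. An \emph{edge update} changes the weight of one pair of nodes by an arbitrary amount. It includes insertions and deletions, and it changes $\bL_t$ by a matrix of rank at most one. A signal is \emph{$\omega$-bandlimited} at time $t$ if it lies in the span of the eigenvectors of $\bL_t$ with eigenvalue at most $\omega$. We denote the dimension of this span by $k_t(\omega)$.

Let the orthonormal columns of $\U\in\R^{N\times k}$ span the current signal space. A set $\cS$ determines all signals in this space if and only if $\U_\cS$ has full column rank, which requires $|\cS|\ge k$. If the samples carry white noise of variance $\sigma^2$, the least-squares reconstruction has error
\begin{equation}\label{eq:mse}
\MSE(\cS)=\sigma^2\Tr\big((\U_\cS^\top\U_\cS)^{-1}\big).
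\end{equation}
We set $\MSE(\cS)=\infty$ if the matrix is singular. The right side of \eqref{eq:mse} also bounds the error when the noise is uncorrelated with variances at most $\sigma^2$.

An \emph{online} sampler outputs $\cS_t$ after seeing the input up to time $t$. Its \emph{number of changes} in the next step is $|\cS_t\sd\cS_{t+1}|$. The input sequence is arbitrary but does not depend on the random choices of the sampler.

\medskip\noindent\textbf{Remark 1.} As in \cite{hashemi}, the relevant eigenvectors are part of the input, and we do not count the cost of computing them. Running times count arithmetic operations on real numbers and draws from explicitly given finite distributions.

\subsection{Determinantal point processes}
A \emph{kernel} is a symmetric matrix $\K\in\R^{N\times N}$ with $\mathbf 0\preceq\K\preceq\I$. The DPP with kernel $\K$ is the random set $\cT$ for which $\Pr\{\cA\subseteq\cT\}$ is the principal minor of $\K$ indexed by $\cA$, for every $\cA\subseteq[N]$. It exists, it can be sampled in polynomial time, and $|\cT|\le\rank\K$ \cite{lyons,hkpv}.

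\begin{definition}[cf.\ \cite{dlm}]\label{def:mu}
Let $\K$ be a kernel and $\z\in(0,1]^N$. Let $\cT$ be the DPP with kernel $\K$. Let $\cB$ contain each node $j$ with probability $z_j$, independently of the other nodes and of $\cT$. We denote the law of $\cT\cup\cB$ by $\mu_{\K,\z}$ and the law of $\cB$ by $\beta$.
\end{definition}

Under $\mu_{\K,\z}$, node $j$ is sampled with probability at most $z_j+\K_{jj}$. For a set $\cS$, let $\D=\D(\cS)$ be the diagonal matrix with $\D_{jj}=1/z_j$ for $j\in\cS$ and $\D_{jj}=0$ otherwise. Both parts of the next lemma are known \cite{dlm}.

\begin{lemma}\label{lem:basic}
(a) $\mu_{\K,\z}(\cS)=\beta(\cS)\det\big(\I+\K(\D-\I)\big)$.

(b) If $\A(\cS)=\A_0+\sum_j\D_{jj}\A_j$ with square matrices $\A_j$ of rank at most one for $j\ge1$, then $\sum_\cS\beta(\cS)\adj\A(\cS)=\adj\big(\A_0+\sum_j\A_j\big)$.
\end{lemma}
\begin{proof}
Given $\cT$, the union equals $\cS$ with probability $\beta(\cS)\prod_{j\in\cT}\D_{jj}$. Expanding $\prod_{j\in\cT}(1+(\D_{jj}-1))$ and taking expectations gives the principal minor expansion of the determinant in (a). For (b), every minor of $\A(\cS)$ is affine in each $\D_{jj}$. Under $\beta$ these variables are independent with mean one.
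\end{proof}

\section{Updating a Determinantal Sampling Set}\label{sec:update}
\subsection{Update strategy}
Suppose that $\cS$ has law $\mu_{\K,\z}$ and that new parameters $(\K',\z')$ arrive. Algorithm~\ref{alg:update} has three stages. It raises $\z$ to the entrywise maximum $\bar\z$ of $\z$ and $\z'$, replaces $\K$ by $\K'$, and lowers $\bar\z$ to $\z'$. The first and last stages are elementary.

The middle stage uses the following observation. In the determinant of Lemma~\ref{lem:basic}(a), the membership of node $j$ affects only column $j$. Hence the derivative of the law with respect to $\K$ is the divergence of an explicit signed flow between sets that differ in one node. The algorithm follows this flow and stops at each set with an appropriate probability. Turning a signed current into jump probabilities is an idea of Bell \cite{bell}, and the stopping rule is of the kind studied by Lov\'asz and Winkler \cite{lovasz}. The main work is to show that the total flow is small.

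\begin{algorithm}[t]
\caption{Determinantal Update}\label{alg:update}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cS$, $(\K,\z)$, $(\K',\z')$. Set $\bDel=\K'-\K$ and $\bar z_j=\max\{z_j,z_j'\}$.
\STATE Independently add each $j\notin\cS$ with $\bar z_j>z_j$ to $\cS$ with probability $(\bar z_j-z_j)/(1-z_j)$.
\LOOP
\STATE With $\D=\D(\cS)$ formed from $\bar\z$, let $\M_s=\I+(\K+s\bDel)(\D-\I)$ and $p=\det\M_1$.
\STATE For all $j$, compute $g_j=\int_0^1[\adj(\M_s)\bDel]_{jj}\,ds$.
\STATE Set $r_j=(g_j)_+$ for $j\notin\cS$, and $r_j=(1/\bar z_j-1)(-g_j)_+$ for $j\in\cS$.
\STATE With probability $p/(p+\sum_jr_j)$, leave the loop.
\STATE Otherwise draw $j$ with probability proportional to $r_j$ and set $\cS\leftarrow\cS\sd\{j\}$.
\ENDLOOP
\FOR{$j=1,\dots,N$}
\STATE Let $\z^{(j)}=(z_1',\dots,z_j',\bar z_{j+1},\dots,\bar z_N)$, with $\z^{(0)}=\bar\z$.
\STATE If $j\in\cS$, delete it with probability $1-\mu_{\K',\z^{(j)}}(\cS)/\mu_{\K',\z^{(j-1)}}(\cS)$.
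\ENDFOR
\RETURN $\cS$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:transport}
Let $\epsilon>0$. Let $\K,\K'$ be kernels, and let $\z,\z'\in(0,1]^N$ satisfy $z_j\ge\epsilon\K_{jj}$ and $z'_j\ge\epsilon\K'_{jj}$ for all $j$. If $\cS$ has law $\mu_{\K,\z}$, then Algorithm~\ref{alg:update} terminates almost surely, its output $\cS'$ has law exactly $\mu_{\K',\z'}$, and
\begin{equation}\label{eq:transport}
\E|\cS\sd\cS'|\le\sqrt{1+1/\epsilon}\;\|\K'-\K\|_*+\|\z'-\z\|_1 .
\end{equation}
The expected number of executions of step 8 is at most the first term on the right.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:transport}.
\end{proof}

To \emph{track} a sequence $(\K_t,\z_t)$ means to draw $\cS_0$ from $\mu_{\K_0,\z_0}$ and to call Algorithm~\ref{alg:update} at each later time. Then $\cS_t$ has law $\mu_{\K_t,\z_t}$ for every $t$. No error accumulates, and the set is never rebuilt.

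\medskip\noindent\textbf{Remark 2.} If running time is ignored, the added sample is unnecessary. Two DPPs with $\K\preceq\K'$ can be coupled so that one contains the other \cite{lyons,bbl}, and they then differ in $\Tr(\K'-\K)$ nodes on average. For kernels strictly between $\mathbf 0$ and $\I$, cut the segment from $\K$ to $\K'$ into short pieces, and traverse each piece by adding its positive part and then subtracting its negative part. This gives a coupling of cost at most $\|\K'-\K\|_*$, and the general case follows by continuity. We do not use this fact. The content of Theorem~\ref{thm:transport} is that a small amount of oversampling makes the transport computable.

\subsection{Complexity analysis}\label{sec:complexity}
Let the columns of $\V\in\R^{N\times d}$ be an orthonormal basis for the sum of the ranges of $\K$ and $\K'$. It can be found from their eigenvectors in $O(Nd^2)$ operations. Write $\K+s\bDel=\V\C_s\V^\top$ and $\bGam=\V^\top(\D-\I)\V$. Since $\M_s\V=\V(\I+\C_s\bGam)$ and $\det\M_s=\det(\I+\C_s\bGam)$, we have
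\[
\adj(\M_s)\bDel=\V\adj(\I+\C_s\bGam)(\C_1-\C_0)\V^\top .
\]
The adjugate on the right is a $d\times d$ polynomial in $s$ of degree less than $d$. A $d$-point quadrature rule integrates it exactly in $O(d^4)$ operations. Forming $\bGam$ and the $N$ diagonal entries costs $O(Nd^2)$. Each ratio in step 12 involves a rank-one change of $\bGam$ and costs $O(d^2)$ by the Sherman--Morrison formula. For $\epsilon\le1$ the expected cost of a call is therefore
\begin{equation}\label{eq:time}
O\big((1+\epsilon^{-1/2}\|\K'-\K\|_*)(Nd^2+d^4)\big).
\end{equation}

\section{Sampling of Bandlimited Graph Signals}\label{sec:bl}
\subsection{Reconstruction in the presence of noise}
We use kernels that act as the identity on the signal space. Given $\epsilon\in(0,1]$ and a kernel $\K\ne\mathbf 0$, set
\begin{equation}\label{eq:z}
z_j=\min\big\{1,\ \epsilon(\K_{jj}+\Tr\K/N)\big\}.
\end{equation}
The first summand makes Theorem~\ref{thm:transport} applicable, and the second controls the noise.

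\begin{proposition}\label{prop:static}
Let $\U\in\R^{N\times k}$ have orthonormal columns, and let $\K$ be a kernel of rank at most $\bar k$ with $\K\U=\U$. Let $\z$ be given by \eqref{eq:z} and let $\cS$ have law $\mu_{\K,\z}$. Then $\U_\cS$ has full column rank with probability one, and
\begin{equation}\label{eq:static}
\E\MSE(\cS)\le\frac{\sigma^2N}{\epsilon},\qquad
\E|\cS|\le(1+2\epsilon)\bar k,\qquad
\Pr\{|\cS|>(1+4\epsilon)\bar k\}\le e^{-2\epsilon\bar k/3}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:static}.
\end{proof}

The order $\sigma^2N$ cannot be improved in general. If all rows of $\U$ have the same norm, then $\Tr(\U_\cS^\top\U_\cS)=|\cS|k/N$, so every set satisfies $\MSE(\cS)\ge\sigma^2Nk/|\cS|$.

If $\z$ and $\z'$ are obtained from $\K$ and $\K'$ by \eqref{eq:z}, then $\|\z'-\z\|_1\le2\epsilon\|\K'-\K\|_*$. Since $\sqrt{1+1/\epsilon}+2\epsilon\le4/\sqrt\epsilon$, the bound \eqref{eq:transport} gives
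\begin{equation}\label{eq:four}
\E|\cS\sd\cS'|\le4\epsilon^{-1/2}\|\K'-\K\|_* .
\end{equation}

\subsection{Moving signal subspaces}
The simplest choice of kernel is the projector onto the signal space. Proposition~\ref{prop:static} and \eqref{eq:four} then give the following result, for any graph Fourier basis and any frequency support.

\begin{theorem}\label{thm:subspace}
Let $\U_0,\U_1,\dots\in\R^{N\times k}$ have orthonormal columns, let $\bP_t=\U_t\U_t^\top$, and let $\epsilon\in(0,1]$. Track $\K_t=\bP_t$ with $\z_t$ given by \eqref{eq:z}. For every $t$, the set $\cS_t$ determines all signals in the range of $\U_t$ with probability one, it satisfies \eqref{eq:static} with $\bar k=k$, and
\[
\E|\cS_t\sd\cS_{t+1}|\le4\epsilon^{-1/2}\|\bP_{t+1}-\bP_t\|_* .
\]
\end{theorem}

Here $\|\bP_{t+1}-\bP_t\|_*$ is twice the sum of the sines of the principal angles between the two subspaces. In particular, replacing one direction of the subspace by an arbitrary new one costs at most $8/\sqrt\epsilon$ changes on average.

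\subsection{Arbitrary edge updates}
Theorem~\ref{thm:subspace} does not settle the case of edge updates, because one update can move the projector by an amount of order $k$ (see Section~\ref{sec:examples}). We therefore let the kernel decay gradually across a guard band. For $\omega>0$ and $\delta\in(0,1]$, let $\varphi$ be the continuous function that equals $0$ on $(-\infty,1/(2+\delta)]$, equals $1$ on $[1/2,\infty)$, and is linear in between. Define
\begin{equation}\label{eq:kernel}
\K(\bL)=\varphi\big(\omega(\bL+\omega\I)^{-1}\big).
\end{equation}
This kernel is the identity on frequencies up to $\omega$ and vanishes on frequencies from $(1+\delta)\omega$ on. The next estimate is of the type found in Peller's theory of trace-class Hankel operators \cite{peller}. We give a direct proof.

\begin{lemma}\label{lem:nuclear}
If $\bL,\bL'$ are positive semidefinite and $\rank(\bL'-\bL)\le r$, then
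\[
\|\K(\bL')-\K(\bL)\|_*\le r\,(3+\ln(1/\delta)).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{pf:nuclear}.
\end{proof}

\begin{theorem}\label{thm:edge}
Let $\omega>0$ and $\epsilon,\delta\in(0,1]$. Let $\mathcal G_0,\mathcal G_1,\dots$ be any weighted graphs on $[N]$, where $\mathcal G_{t+1}$ arises from $\mathcal G_t$ by $r_t$ edge updates. Put $\bar k_t=k_t((1+\delta)\omega)$. Track $\K_t=\K(\bL_t)$ with $\z_t$ given by \eqref{eq:z}. Then for every $t$:
\begin{enumerate}
\item[(i)] with probability one, $\cS_t$ determines every $\omega$-bandlimited signal on $\mathcal G_t$, and $\E\MSE(\cS_t)\le\sigma^2N/\epsilon$;
\item[(ii)] $\E|\cS_t|\le(1+2\epsilon)\bar k_t$, and $|\cS_t|\le(1+4\epsilon)\bar k_t$ with probability at least $1-e^{-2\epsilon\bar k_t/3}$;
\item[(iii)] $\E|\cS_t\sd\cS_{t+1}|\le4r_t\,\epsilon^{-1/2}(3+\ln(1/\delta))$.
\end{enumerate}
The expected cost of the step is given by \eqref{eq:time} with $d\le\bar k_t+\bar k_{t+1}$.
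\end{theorem}
\begin{proof}
The kernel $\K_t$ fixes the $\omega$-bandlimited signals and has rank at most $\bar k_t$, so (i) and (ii) follow from Proposition~\ref{prop:static}. Part (iii) follows from \eqref{eq:four} and Lemma~\ref{lem:nuclear}.
\end{proof}

The bound in (iii) holds for each individual step, without amortization. It assumes nothing about degrees, connectivity, coherence or the spacing of the eigenvalues.

\section{Bayesian Sampling of Graph Signals}\label{sec:bayes}
We turn to the model of \cite{hashemi}. The signal is $\x=\U\bar\x$, where $\bar\x$ has mean zero and an arbitrary covariance $\W\succ\mathbf 0$. The noise is independent of the signal and across nodes, with variance $\sigma_j^2>0$ at node $j$. The best linear estimator of $\bar\x$ has error covariance
\[
\Sb_\cS=\Big(\W^{-1}+\sum_{j\in\cS}\sigma_j^{-2}\bu_j\bu_j^\top\Big)^{-1},
\]
and its MSE is $\Tr\Sb_\cS$. As a benchmark we take a \emph{fractional design} $\w\in(0,1]^N$, with error covariance
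\[
\Sb(\w)=\Big(\W^{-1}+\sum_{j=1}^Nw_j\sigma_j^{-2}\bu_j\bu_j^\top\Big)^{-1}.
\]
One may use the uniform design, or the solution of the usual convex relaxation after raising its zero entries slightly. With $\B=\diag(\sqrt{w_j}/\sigma_j)$, define
\begin{equation}\label{eq:bayeskernel}
\K=\I-(\I+\B\U\W\U^\top\B)^{-1},\qquad z_j=\min\{1,\ w_j+\epsilon\K_{jj}\}.
\end{equation}
The trace of $\K$ is the \emph{effective dimension} of the design. It is at most $k$.

\begin{theorem}\label{thm:bayes}
Let $\epsilon\in(0,1]$, and let $\U$, $\W$, the noise variances and $\w$ depend on $t$ arbitrarily. Track the parameters \eqref{eq:bayeskernel}. Then for every $t$,
\begin{gather*}
\E\Sb_{\cS_t}\preceq\Sb(\w_t),\qquad \E|\cS_t|\le\|\w_t\|_1+(1+\epsilon)\Tr\K_t,\\
\E|\cS_t\sd\cS_{t+1}|\le3\epsilon^{-1/2}\|\K_{t+1}-\K_t\|_*+\|\w_{t+1}-\w_t\|_1 .
\end{gather*}
\end{theorem}

For the Mat\'ern-type priors $(\bL+\kappa\I)^{-p}$ with $\kappa>0$ and integer $p$, and more generally for rational spectra, the movement of the kernel has a universal bound.

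\begin{corollary}\label{cor:rational}
In Theorem~\ref{thm:bayes}, keep $\w$ and the noise variances fixed. Let the signal covariance be $h(\bL_t)$, where $h=a/b$ for polynomials $a,b$ of degree at most $p$ that are positive on $[0,\infty)$. Then an edge update causes at most $3p/\sqrt\epsilon$ changes in expectation.
\end{corollary}
\begin{proof}[Proof of Theorem~\ref{thm:bayes} and Corollary~\ref{cor:rational}]
See Appendix~\ref{pf:bayes}.
\end{proof}

\section{Worst-Case Examples}\label{sec:examples}
\subsection{Moving subspaces}
The first two examples show that the linear dependence in Theorem~\ref{thm:subspace} is necessary, and that it cannot be achieved without randomization.

\begin{proposition}\label{prop:lower}
Let $1\le k\le m\le N/4$. Consider an online sampler for $k$-dimensional subspaces whose set always determines the current subspace.
\begin{enumerate}
\item[(a)] Suppose that $\E|\cS_t|\le m$ on every input. Then there is a random input, independent of the sampler, with $\|\bP_{t+1}-\bP_t\|_*\le2$ and $\E|\cS_t\sd\cS_{t+1}|\ge3/4$ for all $t$.
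\item[(b)] Suppose that the sampler is deterministic and $|\cS_t|\le m$. Then there is an input with $\|\bP_{t+1}-\bP_t\|_*\le4\sqrt{m/N}$ and $|\cS_t\sd\cS_{t+1}|\ge1$ for all $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:proplower}.
\end{proof}

\subsection{Edge updates on a ladder}
One might expect that an edge update can be absorbed by sampling its two endpoints. This is false. We construct a ladder whose rail weights decay geometrically. Changing the weight of its first rung exchanges the roles of the even and the odd rungs along its entire length. The construction is modeled on Wilson's logarithmically graded chain \cite{wilson}, and the effect is related to Anderson's orthogonality catastrophe \cite{anderson}.

\begin{theorem}\label{thm:lower}
Let $C\ge1$, let $n\ge2$ be even, and let $0\le\delta\le(512C)^{-n}$. For every integer $T\ge1$ there are weighted graphs $\mathcal G_0,\dots,\mathcal G_T$ on $N=2nT$ nodes, consecutive ones differing by one edge update, with the following property for $\omega=2$. Any jointly distributed random sets $\cS_0,\dots,\cS_T$ that satisfy
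\[
\E|\cS_t|\le\tfrac76\,k_t((1+\delta)\omega)\qquad\text{and}\qquad\E\MSE(\cS_t)\le C\sigma^2N
\]
for the $\omega$-bandlimited signals at all times also satisfy
\[
\frac1T\sum_{t=0}^{T-1}\E|\cS_t\sd\cS_{t+1}|\ge\frac n3 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:lower}.
\end{proof}

Fix $\epsilon\le1/12$, and take $C=1/\epsilon$ and $n=2\lfloor\ln(1/\delta)/(2\ln(512C))\rfloor$. Theorems~\ref{thm:edge} and~\ref{thm:lower} then show that the worst-case number of changes per edge update is $\Theta(\log(1/\delta))$ as $\delta\to0$. Knowing the graphs in advance does not help. For $\delta=0$ and $T=1$, a single edge update forces $N/6$ changes, so the guard band cannot be dropped.

\section{Conclusion}\label{sec:concl}
We showed that a stable sampling set of nearly minimal size can follow an arbitrarily changing graph. With a fixed guard band and a fixed slack, each edge update changes a bounded expected number of nodes. For small slack, the logarithmic dependence on the guard band is optimal. The same algorithm handles moving subspaces and Bayesian models with non-stationary signals and unequal noise.

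Some questions remain. The factor $\epsilon^{-1/2}$ is not needed for the existence of a coupling, and we do not know whether it is needed for polynomial time. Our lower bound for edge updates covers oversampling ratios only up to $7/6$. Finally, we have not treated graphs that react to the sampling set. By the argument of Proposition~\ref{prop:lower}(b), the bound of Theorem~\ref{thm:subspace} cannot extend to that setting.

\begin{appendices}
\section{Proof of Theorem~\ref{thm:transport}}\label{pf:transport}
We begin with the estimate that controls the total flow.

\begin{lemma}\label{lem:flux}
Let $\K$ be a kernel, $\z\in(0,1]^N$ and $\M=\M(\cS)=\I+\K(\D-\I)$. For every unit vector $\x$,
\begin{equation}\label{eq:flux}
\sum_\cS\beta(\cS)\sum_j\D_{jj}\,|x_j|\,\big|(\adj(\M)\x)_j\big|\le\Big(1+\max_j\frac{\K_{jj}}{z_j}\Big)^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
Both sides are continuous in $\K$, so we may assume $\mathbf 0\prec\K\prec\I$. Put $\bR=\K^{-1}-\I\succ\mathbf 0$. Then $\M=\K(\bR+\D)$ has positive determinant for every $\cS$. Let $\y=\M^{-1}\x$, and let $\E$ denote expectation under $\mu_{\K,\z}$. By Lemma~\ref{lem:basic}(a) and the Cauchy--Schwarz inequality, the left side of \eqref{eq:flux} equals
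\[
\E\sum_j\D_{jj}|x_j||y_j|\le\big(\E\,\x^\top\D\x\big)^{1/2}\big(\E\,\y^\top\D\y\big)^{1/2}.
\]
Since $\E\D_{jj}\le1+\K_{jj}/z_j$, the first factor is at most the right side of \eqref{eq:flux}.

It remains to show that the second factor is at most one. By Lemma~\ref{lem:basic},
\[
\E\y=\sum_\cS\beta(\cS)\adj(\M)\x=\adj(\I)\x=\x .
\]
The equation $\M\y=\x$ reads $(\bR+\D)\y=(\bR+\I)\x$. Hence $\y^\top\D\y=\y^\top(\bR+\I)\x-\y^\top\bR\y$. Jensen's inequality gives $\E\,\y^\top\bR\y\ge\x^\top\bR\x$, and therefore
\[
\E\,\y^\top\D\y\le\x^\top(\bR+\I)\x-\x^\top\bR\x=1. \qedhere
\]
\end{proof}

\noindent\emph{The first stage.} Step 2 takes the union of $\cS$ with an independent sample. In Definition~\ref{def:mu} this replaces $\cB$ by a sample with probabilities $\bar\z$. The new law is $\mu_{\K,\bar\z}$, and at most $\sum_j(\bar z_j-z_j)$ nodes are added on average.

\medskip\noindent\emph{The flow.} In the middle stage, $\beta$ and $\D$ are formed from $\bar\z$. Write $\mu=\mu_{\K,\bar\z}$ and $\mu'=\mu_{\K',\bar\z}$. By Cramer's rule, $[\adj(\M_s)\bDel]_{jj}$ is the determinant of $\M_s$ with column $j$ replaced by $\bDel\e_j$. The entry $\D_{jj}$ occurs only in the replaced column, so
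\begin{equation}\label{eq:indep}
g_j(\cS)=g_j(\cS\sd\{j\}).
\end{equation}
The derivative of column $j$ of $\M_s$ is $(\D_{jj}-1)\bDel\e_j$. Differentiating the determinant column by column and integrating over $s$ gives
\[
\mu'(\cS)-\mu(\cS)=\beta(\cS)\sum_j(\D_{jj}-1)g_j(\cS).
\]
For $j\in\cS$ we have $\beta(\cS)(1/\bar z_j-1)=\beta(\cS\setminus\{j\})$. Together with \eqref{eq:indep}, this yields
\begin{equation}\label{eq:div}
\mu'(\cS)-\mu(\cS)=\sum_{j\in\cS}\beta(\cS\setminus\{j\})\,g_j(\cS\setminus\{j\})-\sum_{j\notin\cS}\beta(\cS)\,g_j(\cS).
\end{equation}
Define $F(\cS,\cS\sd\{j\})=\beta(\cS)r_j(\cS)$, and let $F$ vanish on all other pairs. For $j\notin\cA$, the values $F(\cA,\cA\cup\{j\})$ and $F(\cA\cup\{j\},\cA)$ are the positive and negative parts of $\beta(\cA)g_j(\cA)$. Thus \eqref{eq:div} says that
\begin{equation}\label{eq:balance}
h(\cS):=\mu'(\cS)+\sum_\cA F(\cS,\cA)=\mu(\cS)+\sum_\cA F(\cA,\cS).
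\end{equation}

The total flow is
\[
\Phi:=\sum_{\cS,\cA}F(\cS,\cA)=\sum_\cS\beta(\cS)\sum_{j\in\cS}\Big(\frac1{\bar z_j}-1\Big)|g_j(\cS)|\le\sum_\cS\beta(\cS)\sum_j\D_{jj}|g_j(\cS)|.
\]
Write $\bDel=\sum_i\lambda_i\x_i\x_i^\top$ with orthonormal $\x_i$. Then
\[
|g_j|\le\int_0^1\sum_i|\lambda_i|\,|(\x_i)_j|\,\big|(\adj(\M_s)\x_i)_j\big|\,ds .
\]
For $s\in[0,1]$, the matrix $\K+s\bDel$ is a kernel whose $j$th diagonal entry is at most $\bar z_j/\epsilon$. Lemma~\ref{lem:flux} therefore gives
\begin{equation}\label{eq:Phi}
\Phi\le\sqrt{1+1/\epsilon}\,\sum_i|\lambda_i|=\sqrt{1+1/\epsilon}\;\|\bDel\|_* .
\end{equation}

\noindent\emph{The walk.} By \eqref{eq:balance}, $h$ is positive at every set of positive $\mu$-probability and at every set that receives positive flow. Also $h(\cS)=\beta(\cS)(p+\sum_jr_j)$. So the loop is almost surely well defined and visits only sets with $h>0$. From such a set $\cS$, it stops with probability $\mu'(\cS)/h(\cS)$ and moves to $\cA$ with probability $Q(\cS,\cA)=F(\cS,\cA)/h(\cS)$.

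Regard $h$ and $\mu$ as row vectors indexed by the sets with $h>0$. Then \eqref{eq:balance} reads $h=\mu+hQ$. Iterating gives $h\ge\sum_{i=0}^n\mu Q^i$ for all $n$. Hence the expected number $\nu(\cS)$ of visits to $\cS$ satisfies $\nu(\cS)\le h(\cS)$. The expected number of moves is
\[
\sum_{\cS,\cA}\nu(\cS)Q(\cS,\cA)\le\Phi .
\]
In particular, the loop stops almost surely. It stops at $\cS$ with probability $\nu(\cS)\mu'(\cS)/h(\cS)\le\mu'(\cS)$. Both sides sum to one over $\cS$, so equality holds for every $\cS$. The set leaving the loop thus has law $\mu'$.

\medskip\noindent\emph{The last stage.} Fix $j$ and a set $\cA\not\ni j$. By Definition~\ref{def:mu}, the sum $\mu_{\K',\z}(\cA)+\mu_{\K',\z}(\cA\cup\{j\})$ does not depend on $z_j$, while $\mu_{\K',\z}(\cA)$ is proportional to $1-z_j$. Lowering $z_j$ therefore only moves probability from $\cA\cup\{j\}$ to $\cA$. Step 12 moves exactly the required amount. The total probability moved is the decrease of $\Pr\{j\in\cS\}$, which is $(\bar z_j-z_j')(1-\K'_{jj})$.

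The output consequently has law $\mu_{\K',\z'}$. The first and last stages together change at most $\sum_j(2\bar z_j-z_j-z_j')=\|\z'-\z\|_1$ nodes on average. Adding \eqref{eq:Phi} proves \eqref{eq:transport}.

\section{Proof of Proposition~\ref{prop:static}}\label{pf:static}
Let $\A=\I-\K+\K^{1/2}\D\K^{1/2}\succeq\mathbf 0$. Then $\det\A=\det(\I+\K(\D-\I))$, so $\A\succ\mathbf 0$ almost surely under $\mu_{\K,\z}$. The adjugate of a positive semidefinite matrix is positive semidefinite, so Lemma~\ref{lem:basic} gives
\[
\E\A^{-1}=\sum_{\cS:\,\det\A>0}\beta(\cS)\adj\A\preceq\sum_\cS\beta(\cS)\adj\A=\I .
\]
Since $\K^{1/2}\U=\U$, we have $\U^\top\A\U=\U^\top\D\U$. Put $w=\epsilon\Tr\K/N\le1$. Every $z_j$ is at least $w$, so $\U_\cS^\top\U_\cS\succeq w\,\U^\top\A\U\succ\mathbf 0$. This proves the rank claim. The Schur complement inequality $(\U^\top\A\U)^{-1}\preceq\U^\top\A^{-1}\U$ now yields $\E(\U_\cS^\top\U_\cS)^{-1}\preceq\I/w$. As $\Tr\K\ge k$,
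\[
\E\MSE(\cS)\le\sigma^2k/w\le\sigma^2N/\epsilon .
\]
Finally, $|\cS|\le\bar k+|\cB|$, where $|\cB|$ is a sum of independent indicators with mean at most $2\epsilon\Tr\K\le2\epsilon\bar k$. The two size bounds follow, the second by Chernoff's inequality.

\section{Proof of Lemma~\ref{lem:nuclear}}\label{pf:nuclear}
Let $\X=\omega(\bL+\omega\I)^{-1}$ and $\X'=\omega(\bL'+\omega\I)^{-1}$. Both lie between $\mathbf 0$ and $\I$, so $\|\X'-\X\|\le1$. Also $\rank(\X'-\X)\le r$. Put $a=1/(2+\delta)$, $b=1/2$ and $\eta=b-a$, so that $\delta/6\le\eta<1$. We have
\[
\varphi(x)=\frac12+\frac{|x-a|-|x-b|}{2\eta},\qquad
|u|=\frac2\pi\int_0^\infty\Big(1-y\operatorname{Im}\frac1{u-iy}\Big)dy .
\]
Let $\bE(\zeta)=(\X'-\zeta\I)^{-1}-(\X-\zeta\I)^{-1}$. By the spectral theorem,
\begin{equation}\label{eq:rep}
\varphi(\X')-\varphi(\X)=\frac1{\pi\eta}\int_0^\infty y\operatorname{Im}\big[\bE(b+iy)-\bE(a+iy)\big]dy .
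\end{equation}
The imaginary part is taken entrywise, and it does not increase the nuclear norm.

Let $\operatorname{Im}\zeta=y>0$. The resolvent identity shows that $\bE(\zeta)$ has rank at most $r$ and norm at most $1/y^2$. For real $x$, the number $1/(x-\zeta)$ lies on the circle with center $i/(2y)$ and radius $1/(2y)$, so also $\|\bE(\zeta)\|\le1/y$. Hence
\[
\|\bE(\zeta)\|_*\le r\min\{1/y,1/y^2\}.
\]
The derivative of $\bE$ is $(\X'-\zeta\I)^{-1}\bE(\zeta)+\bE(\zeta)(\X-\zeta\I)^{-1}$, whose nuclear norm is at most $(2/y)\|\bE(\zeta)\|_*$. Using either the triangle inequality or this derivative bound, we obtain
\[
\|\bE(b+iy)-\bE(a+iy)\|_*\le2r\min\{1,\eta/y\}\min\{1/y,1/y^2\}.
\]
Substituting into \eqref{eq:rep} gives
\begin{align*}
\|\varphi(\X')-\varphi(\X)\|_*&\le\frac{2r}{\pi\eta}\Big(\int_0^\eta dy+\int_\eta^1\frac\eta y\,dy+\int_1^\infty\frac\eta{y^2}\,dy\Big)\\
&=\frac{2r}\pi\Big(2+\ln\frac1\eta\Big)\le\frac{2r}\pi\Big(2+\ln\frac6\delta\Big)\le r\Big(3+\ln\frac1\delta\Big).
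\end{align*}

\section{Proofs of Theorem~\ref{thm:bayes} and Corollary~\ref{cor:rational}}\label{pf:bayes}
We omit the time index. Let $\V=\B\U\W^{1/2}$ and $\mathbf J=\I+\V^\top\V$, so that $\K=\V\mathbf J^{-1}\V^\top$. Then
\[
\det(\I+\K(\D-\I))=\det(\I+\V^\top\D\V)/\det\mathbf J .
\]
Lemma~\ref{lem:basic} gives $\E(\I+\V^\top\D\V)^{-1}=\adj(\mathbf J)/\det\mathbf J=\mathbf J^{-1}$. Since $w_j\le z_j$, we have $\Sb_\cS^{-1}\succeq\W^{-1/2}(\I+\V^\top\D\V)\W^{-1/2}$. Therefore
\[
\E\Sb_\cS\preceq\W^{1/2}\mathbf J^{-1}\W^{1/2}=\Sb(\w).
\]
The size bound follows from $\Pr\{j\in\cS\}\le z_j+\K_{jj}$. For the changes, apply Theorem~\ref{thm:transport} with $\|\z'-\z\|_1\le\|\w'-\w\|_1+\epsilon\|\K'-\K\|_*$, and note that $\sqrt{1+1/\epsilon}+\epsilon\le3/\sqrt\epsilon$. This proves the theorem.

For the corollary, let $\bL'-\bL$ have rank at most one. The polynomial $a(x)b(y)-b(x)a(y)$ vanishes for $x=y$, so it equals $(x-y)\sum_{i,l<p}c_{il}x^iy^l$ for some coefficients $c_{il}$. Hence
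\[
b(\bL')\big[h(\bL')-h(\bL)\big]b(\bL)=a(\bL')b(\bL)-b(\bL')a(\bL)=\sum_{i<p}(\bL')^i(\bL'-\bL)\sum_{l<p}c_{il}\bL^l .
\]
The right side has rank at most $p$, and so does $h(\bL')-h(\bL)$. By \eqref{eq:bayeskernel} and the resolvent identity, $\rank(\K'-\K)\le p$. The difference of two kernels has norm at most one, so $\|\K'-\K\|_*\le p$.

\section{Proof of Proposition~\ref{prop:lower}}\label{pf:proplower}
In both parts, the subspace at time $t$ is spanned by $\e_1,\dots,\e_{k-1}$ and a unit vector $\x_t$ supported on $\{k,\dots,N\}$. Then $\cS_t$ must contain $[k-1]$ and meet the support of $\x_t$. Moreover, $\|\bP_{t+1}-\bP_t\|_*=2\sin\theta_t$, where $\theta_t$ is the angle between $\x_t$ and $\x_{t+1}$.

For (a), let $\x_t=\e_{J_t}$, with the $J_t$ independent and uniform on $\{k,\dots,N\}$. Then
\[
\Pr\{J_{t+1}\in\cS_t\}\le\frac{m-k+1}{N-k+1}\le\frac14,
\]
whereas $J_{t+1}\in\cS_{t+1}$ always.

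For (b), let $\x_t$ be the normalized indicator of $\cA_t$, where $\cA_0=\{k,\dots,N\}$ and $\cA_{t+1}=[N]\setminus\cS_t$. Then $\cS_{t+1}$ contains a node outside $\cS_t$. Each $\cA_t$ omits at most $m$ nodes, so
\[
\cos^2\theta_t=\frac{|\cA_t\cap\cA_{t+1}|^2}{|\cA_t||\cA_{t+1}|}\ge\Big(1-\frac m{N-m}\Big)^2\ge1-\frac{8m}{3N}.
\]
Thus $2\sin\theta_t\le4\sqrt{m/N}$.

\section{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\emph{The ladder.} Let $q=(512C)^{-1/2}$. Put $b_j=q^{2j-1}$ for $1\le j<n$ and $b_0=b_n=0$. The ladder has nodes $(j,+)$ and $(j,-)$ for $j\in[n]$. On each rail, positions $j$ and $j+1$ are joined by an edge of weight $b_j$. For $j\ge2$, the rung joining $(j,+)$ and $(j,-)$ has weight $(2-b_{j-1}-b_j)/2$. The first rung has weight $(2-b_1+\tau)/2$, where $\tau\in\{-1,1\}$. All these weights are positive, and changing $\tau$ is one edge update.

The Laplacian preserves the signals that are symmetric, and those that are antisymmetric, under exchange of the rails. On symmetric signals it acts as the Laplacian of one rail, whose norm is at most $4q<2$. So all symmetric signals are in the band $[0,2]$. On antisymmetric signals it acts as $2\I+\bH$, where $\bH$ is tridiagonal, its off-diagonal entries are $-b_j$, and its diagonal is $(\tau,0,\dots,0)$.

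\medskip\noindent\emph{The spectrum.} Let $d_j=\tau(-q^2)^{j-1}$. Let $\bLam$ be lower bidiagonal with unit diagonal and $\bLam_{j+1,j}=-b_j/d_j$. These entries have modulus $q$, and $d_{j+1}+q^2d_j=0$. Direct multiplication then shows that
\[
\bH=\bLam\diag(d_1,\dots,d_n)\bLam^\top .
\]
By Sylvester's law of inertia, $\bH$ has $n/2$ negative and $n/2$ positive eigenvalues. Since $\|\bLam^{-1}\|\le1/(1-q)$, each eigenvalue has modulus at least $(1-q)^2q^{2n-2}>2q^{2n}\ge2\delta$. Hence, for either value of $\tau$, the ladder has exactly $3n/2$ frequencies up to $\omega=2$, and none in $(\omega,(1+\delta)\omega]$.

\medskip\noindent\emph{Forced nodes.} Call the two nodes of rung $j$ \emph{forced} if $d_j<0$. Every node is forced for exactly one value of $\tau$. Suppose that $d_j<0$, and let $\y=\bLam^{-\top}\e_j$. Then
\[
\|\y-\e_j\|\le\frac q{1-q},\qquad \bH\y=d_j\bLam\e_j,\qquad\|\bLam\e_j-\e_j\|\le q .
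\]
Let $\mathbf\Pi$ project onto the span of the eigenvectors of $\bH$ with positive eigenvalue. On this span, all eigenvalues of $\bH-d_j\I$ are at least $|d_j|$. Therefore
\[
\|\mathbf\Pi\y\|\le\frac{\|(\bH-d_j\I)\y\|}{|d_j|}\le q+\frac q{1-q},
\qquad\text{and so}\qquad\|\mathbf\Pi\e_j\|\le4q .
\]
The indicator of a node $v=(j,\pm)$ has half of its energy in the symmetric signals. If $\bP$ is the projector onto the band, a forced node thus satisfies
\begin{equation}\label{eq:forced}
1-\bP_{vv}=\tfrac12\|\mathbf\Pi\e_j\|^2\le8q^2=\frac1{64C}.
\end{equation}

\noindent\emph{Counting changes.} Let $\mathcal G_0$ consist of $T$ disjoint ladders with $\tau=1$. Switch them to $\tau=-1$ one at a time. Then $k_t((1+\delta)\omega)=3N/4$ for all $t$, and \eqref{eq:forced} holds in each ladder.

Let $\U$ be an orthonormal basis of the band, and let $\cS$ have finite error. Since $\sum_v\bu_v\bu_v^\top=\I$,
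\[
\MSE(\cS)=\sigma^2\sum_v\bu_v^\top(\U_\cS^\top\U_\cS)^{-1}\bu_v .
\]
If $v\notin\cS$, then $\U_\cS^\top\U_\cS\preceq\I-\bu_v\bu_v^\top$, so the term for $v$ is at least $\bP_{vv}/(1-\bP_{vv})$. For a forced node this is at least $63C$ by \eqref{eq:forced}. The assumed error bound therefore implies that each of $\cS_0$ and $\cS_T$ misses at most $N/63$ of its forced nodes on average.

Every node is forced at time $0$ or at time $T$, so $\E|\cS_0\cup\cS_T|\ge N-2N/63$. Also $\E|\cS_0|$ and $\E|\cS_T|$ are at most $7N/8$. Consequently,
\begin{align*}
\sum_{t=0}^{T-1}\E|\cS_t\sd\cS_{t+1}|&\ge\E|\cS_0\sd\cS_T|=2\E|\cS_0\cup\cS_T|-\E|\cS_0|-\E|\cS_T|\\
&\ge\frac N4-\frac{4N}{63}\ge\frac N6=\frac{nT}3 .
\end{align*}
\end{appendices}

\begin{thebibliography}{99}\small
\bibitem{hashemi} A.~Hashemi, R.~Shafipour, H.~Vikalo, and G.~Mateos, ``Towards accelerated greedy sampling and reconstruction of bandlimited graph signals,'' arXiv:1807.07222.
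\bibitem{pesenson} I.~Pesenson, ``Sampling in Paley--Wiener spaces on combinatorial graphs,'' \emph{Trans. Amer. Math. Soc.}, vol.~360, 2008.
\bibitem{chen} S.~Chen, R.~Varma, A.~Sandryhaila, and J.~Kova\v{c}evi\'c, ``Discrete signal processing on graphs: Sampling theory,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{anis} A.~Anis, A.~Gadde, and A.~Ortega, ``Efficient sampling set selection for bandlimited graph signals using graph spectral proxies,'' \emph{IEEE Trans. Signal Process.}, vol.~64, 2016.
\bibitem{chamon} L.~F.~O. Chamon and A.~Ribeiro, ``Greedy sampling of graph signals,'' \emph{IEEE Trans. Signal Process.}, vol.~66, 2018.
\bibitem{puy} G.~Puy, N.~Tremblay, R.~Gribonval, and P.~Vandergheynst, ``Random sampling of bandlimited signals on graphs,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~44, 2018.
\bibitem{avron} H.~Avron and C.~Boutsidis, ``Faster subset selection for matrices and applications,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~34, 2013.
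\bibitem{tremblay} N.~Tremblay, P.-O. Amblard, and S.~Barthelm\'e, ``Graph sampling with determinantal processes,'' in \emph{Proc. EUSIPCO}, 2017.
\bibitem{nikolov} A.~Nikolov, M.~Singh, and U.~Tantipongpipat, ``Proportional volume sampling and approximation algorithms for A-optimal design,'' in \emph{Proc. SODA}, 2019.
\bibitem{dlm} M.~Derezi\'nski, F.~Liang, and M.~W. Mahoney, ``Bayesian experimental design using regularized determinantal point processes,'' arXiv:1906.04133.
\bibitem{nomura} S.~Nomura, J.~Hara, H.~Higashi, and Y.~Tanaka, ``Dynamic sensor placement based on sampling theory for graph signals,'' \emph{IEEE Open J. Signal Process.}, vol.~5, 2024.
\bibitem{ikura} R.~Ikura, J.~Hara, H.~Higashi, and Y.~Tanaka, ``Dynamic sensor scheduling based on node partitioning of graphs,'' arXiv:2602.19561.
\bibitem{bagheri} S.~Bagheri, G.~Cheung, T.~Eadie, and A.~Ortega, ``Low-rank updates in slowly time-varying graphs for spatial-temporal signal interpolation,'' arXiv:2606.24011.
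\bibitem{yin} I.~Yin and L.~P. Schaposnik, ``Movement stability of D-optimal sensor placement under projector perturbations,'' arXiv:2610.08152.
\bibitem{abraham} I.~Abraham, D.~Durfee, I.~Koutis, S.~Krinninger, and R.~Peng, ``On fully dynamic graph sparsifiers,'' in \emph{Proc. FOCS}, 2016.
\bibitem{lyons} R.~Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. IH\'ES}, vol.~98, 2003.
\bibitem{bbl} J.~Borcea, P.~Br\"and\'en, and T.~M. Liggett, ``Negative dependence and the geometry of polynomials,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
\bibitem{lyonsthom} R.~Lyons and A.~Thom, ``Invariant coupling of determinantal measures on sofic groups,'' \emph{Ergodic Theory Dynam. Systems}, vol.~36, 2016.
\bibitem{hkpv} J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag, ``Determinantal processes and independence,'' \emph{Probab. Surveys}, vol.~3, 2006.
\bibitem{bell} J.~S. Bell, ``Beables for quantum field theory,'' in \emph{Speakable and Unspeakable in Quantum Mechanics}. Cambridge Univ. Press, 1987.
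\bibitem{lovasz} L.~Lov\'asz and P.~Winkler, ``Mixing of random walks and other diffusions on a graph,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1995.
\bibitem{peller} V.~V. Peller, \emph{Hankel Operators and Their Applications}. Springer, 2003.
\bibitem{wilson} K.~G. Wilson, ``The renormalization group: Critical phenomena and the Kondo problem,'' \emph{Rev. Mod. Phys.}, vol.~47, 1975.
\bibitem{anderson} P.~W. Anderson, ``Infrared catastrophe in Fermi gases with local scattering potentials,'' \emph{Phys. Rev. Lett.}, vol.~18, 1967.
\end{thebibliography}
\end{document}
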